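# Optimal Sampling Designs for Variable Selection in Semiparametric Accelerated Failure Time Models with Clustered Failure Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are expensive, they are measured on only part of a cohort. We determine how many clusters must be measured, and which ones, to recover the relevant variables in a sparse accelerated failure time (AFT) model. The error distribution and the within-cluster dependence are unknown, and censoring may depend on the unmeasured covariates. Suppose that $d$ of $p$ covariates have weak, nearly orthogonal effects of size at least $b$. Then exact selection from $n$ of $N$ clusters has the sharp threshold
$$n\,b^2\,I(n/N)=\big(\sqrt{2\log p}+\sqrt{2\log d}\big)^2,$$
where the function $I$ is determined by the outcome distribution. Below the threshold, every sequential design and every selection method fail. Above it, a single wave of sampling succeeds. Under a monotonicity condition we find the optimal design in closed form: it ranks cases by an explicit score and matches them to controls on potential follow-up. In contrast, the extreme design that is optimal under covariate-independent censoring can fail at every constant multiple of the threshold. For pairs with fixed follow-up, we also show that heavy censoring removes the benefit of within-cluster dependence exactly when the errors are tail independent.

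## 1. Introduction

In many cohort studies, failure and censoring times are recorded for everyone, while biomarkers or chart data are collected for a subsample chosen from those outcomes. The case-cohort design (Prentice, 1986) is the standard example. Chen, Tang, Chiou and Chen (2025) studied variable selection from such samples when failure times are clustered, as with paired teeth in a dental study. They proposed a penalized, weighted Buckley–James estimator, building on Chiou et al. (2014), and evaluated it with clusters stratified by their number of events. The design was taken as given. Since sampling is meant to reduce cost, a more basic question is how small the sample can be.

For a given design, information bounds were obtained by Robins, Rotnitzky and Zhao (1994) and Nan, Emond and Wellner (2004). Weighted AFT estimators were analyzed by Nan, Kalbfleisch and Yu (2009). Designs that minimize the variance of a low-dimensional estimator usually take the form of Neyman allocation and use a pilot sample or several waves (Chen and Lumley, 2020; Wang, Wang and Miao, 2023; Kluger and Bates, 2026). Armstrong (2022) proved efficiency bounds over adaptive experiments.

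The closest work is Tao, Zeng and Lin (2020), who derived optimal two-phase designs for weak effects. For failure times their design takes the earliest cases and the longest-followed controls; see also Salim et al. (2014). That analysis concerns independent subjects and fixed dimension, and excludes dependence of censoring on the unmeasured covariates. When thousands of covariates are screened, some may well predict dropout.

Sharp thresholds for exact selection are known in Gaussian models (Genovese et al., 2012; Butucea et al., 2018), and the factor $(\sqrt{2\log p}+\sqrt{2\log d})^2$ comes from that literature. To our knowledge, no such threshold is known when the outcome-dependent design is also optimized. Wang et al. (2026) list sampling aimed at selection accuracy as an open problem for rare-event data.

In this article we find this threshold for the clustered AFT model and attain it without knowing the error law, the censoring law, the sparsity or the signal size. We then solve the design problem explicitly. Finally, we examine the suggestion of Chen et al. (2025) that heavy censoring dilutes within-cluster dependence.

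Section 2 gives the model. Section 3 presents the procedure and the threshold, and Section 4 derives explicit designs. Section 5 treats heavy censoring, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. The AFT model under outcome-dependent sampling

The cohort consists of $N$ independent and identically distributed clusters of fixed size $K$. For a generic cluster, let $T,C\in\mathbb R^K$ be the log failure and log censoring times. Let $X_j\in\mathbb R^K$ hold the values of the $j$th covariate. We assume
$$T=\sum_{j=1}^pX_j\beta_j+\varepsilon,\qquad \varepsilon\ \text{independent of}\ (X_1,\dots,X_p,C).$$
The error has unknown joint density $f$ and survival function $S(t)=\Pr(\varepsilon>t)$, with vector inequalities read coordinatewise. The marginal law $G$ of $C$ is also unknown. The coordinates of $C$ may be dependent or equal.

The outcome is $V=(Y,\Delta)$, where $Y_k=\min(T_k,C_k)$ and $\Delta_k=1(T_k\le C_k)$. A cluster is a *case* if $\Delta\ne0$ and a *control* otherwise.

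Write $X_j=AZ_j$, where $A$ is a known $K\times r$ matrix of rank $r$. Cluster-level covariates correspond to $A=(1,\dots,1)^\top$. Member-level covariates with within-cluster covariance $\Sigma$ correspond to $A=\Sigma^{1/2}$. Put $U=\sum_j\beta_jZ_j$ and $\mathcal M=\{j:\beta_j\ne0\}$.

A *design with budget $n$* sees $V_1,\dots,V_N$ and then measures all covariates on at most $n$ clusters, one cluster at a time. Each choice may be randomized and may depend on everything seen so far. A *selector* $\hat{\mathcal M}$ is any function of the resulting data.

Let $P_0$ and $E_0$ refer to the law under which $T\sim f$ and $C\sim G$ are independent. For $v=(y,\delta)$, let $L(v,x)$ be the censored likelihood of a shift $x\in\mathbb R^K$. It is obtained from $f(t-x)$ by setting $t_k=y_k$ when $\delta_k=1$ and integrating over $t_k>y_k$ when $\delta_k=0$. Define
$$R(v,x)=L(v,x)/L(v,0),\qquad \ell(v)=A^\top\nabla_xR(v,0).$$

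## 3. Variable selection with an optimized design

### 3.1. Information per sampled cluster

A weak effect $\beta_j$ moves $E(Z_j\mid V)$ by about $\beta_j\ell(V)$. An association between $Z_j$ and censoring also moves it, as does a change in the mean of $Z_j$. For bounded $g:\mathbb R^K\to\mathbb R^r$ we therefore put
$$D_g(V)=\ell(V)-E_0\{g(C)\mid V\}.$$
For a sampling fraction $\gamma\in(0,1]$, define
$$I(\gamma)=\inf_g\inf_{t\ge0}\big[t+\gamma^{-1}E_0(|D_g|^2-t)_+\big],\qquad I(0)=\inf_g\operatorname{ess\,sup}|D_g|^2. \tag{1}$$
The inner infimum is the average of $|D_g|^2$ over the fraction $\gamma$ of the cohort where it is largest.

There is a dual description in the spirit of Elfving (1952). Call a pair of functions $a(V)$ and $\psi(V)\in L^2(P_0;\mathbb R^r)$ *admissible* if
$$0\le a\le1/\gamma,\qquad E_0a\le1,\qquad E_0(\psi\mid C)=0,$$
with $1/0=\infty$. The pair represents sampling with probability $(n/N)a(V)$ and using an inverse probability weighted mean of $\psi(V)^\top Z_j$. Its information per sampled cluster is
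$$(E_0\psi^\top\ell)^2\big/E_0(|\psi|^2/a), \tag{2}$$
where $0/0=0$. Lemma 3 shows that the supremum of (2) is $I(\gamma)$. We call a design *optimal* if it attains this value.

### 3.2. Sampling and selection method

Let $\tau\in\mathbb R^K$ be the end of follow-up and $\gamma_N=n/N$. Reserve $N_0=\lceil N/\sqrt{\log p}\rceil$ clusters, whose covariates are never measured. Let $\hat P$ be the empirical law of their outcomes. Following the path construction of Campbell and Földes (1982), estimate $S(t)$ for $t\le\tau$ by
$$\hat S(t)=\exp\Big\{-\sum_{k=1}^K\int_{-\infty}^{t_k}\frac{\hat P(Y_l\ge t_l\ \forall l<k,\ Y_k\in du,\ \Delta_k=1)}{\hat P(Y_l\ge t_l\ \forall l<k,\ Y_k\ge u)}\Big\}. \tag{3}$$

Fix an integer $m$ and tile $\prod_k(\tau_k-m,\tau_k]$ by left-open boxes of side $2^{-m}$. A *stratum* $Q$ specifies one pattern $\Delta\ne0$ and one box for $Y$. Let $o_Q(c,x)$ be the ratio $\Pr(V\in Q)/\Pr(\Delta=0)$ when $C=c$ and $T=\varepsilon+x$.

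For $x\ge0$, the numerator is a signed sum of at most $2^K$ values of $S$ at points not exceeding $\tau$, and the denominator is $S(c-x)$. Substituting $\hat S$ gives $\hat o_Q$. The contrast
$$\psi_Q(V)=1(V\in Q)-1(\Delta=0)\,o_Q(Y,0) \tag{4}$$
satisfies $E_0(\psi_Q\mid C)=0$. Let $\hat\psi_Q$ be its estimate. With $h=(\log p/n)^{1/2}$ and unit vectors $e_k$, estimate its slope by
$$\hat s_Q=A^\top\Big(h^{-1}\hat P\big[1(\Delta=0)\{\hat o_Q(Y,he_k)-\hat o_Q(Y,0)\}\big]\Big)_{k\le K}.$$

**Algorithm 1.**

1. Among functions $\psi=\sum_Q\varphi_Q\hat\psi_Q$ with $\varphi_Q\in\mathbb R^r$ and $|\varphi_Q|\le m$, let $\hat\psi$ maximize
$$\frac{\sum_Q\varphi_Q^\top\hat s_Q}{\{\hat P\max(|\psi|,\gamma_N|\psi|^2)+1/m\}^{1/2}}\quad\text{subject to}\quad\hat P\min(|\psi|,1/\gamma_N)\le1-1/m.$$
2. For each unreserved cluster, independently draw $\xi_i\sim\text{Bernoulli}(\pi_i)$, where $\pi_i=\min\{1,\gamma_N|\hat\psi(V_i)|\}$. If $\sum_i\xi_i>n$, return the empty set. Otherwise measure the clusters with $\xi_i=1$.
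3. Put $W_{ij}=\gamma_N\xi_i\hat\psi(V_i)^\top Z_{ij}/\pi_i$ and return
$$\hat{\mathcal M}=\Big\{j:\Big(\sum_iW_{ij}\Big)^2>2\log p\,\Big(\sum_iW_{ij}^2+n/m\Big)\Big\}.$$

### 3.3. Asymptotic properties

Write $\|W\|_2=(E|W|^2)^{1/2}$ and $\|W\|_{\rm sg}=\inf\{x>0:E\exp(|W|^2/x^2)\le2\}$. The objects $f,G,A$ are fixed as $p\to\infty$. We use the following conditions.

**C1.** $C\le\tau$ almost surely and $\Pr(C=\tau)>0$.

**C2.** The density $f$ is positive. Both $f$ and $R(v,\cdot)$ are twice continuously differentiable, and $\|\nabla_x^2R(v,x)\|\le M(v)e^{c_0|x|^2}$ for some constant $c_0$ and some $M\ge1$ with $E_0M^2<\infty$. When $\gamma=0$, $M$ is bounded.

**C3.** $1\le d\le p/2$, $n/N\to\gamma\in[0,1]$, $d^2b^2\log p\to0$, and
$$nb^2\big/\big(\sqrt{2\log p}+\sqrt{2\log d}\big)^2\to\nu\in(0,\infty).$$

Fix a constant $B_0>\|N(0,I_r)\|_{\rm sg}$ and a sequence $\eta\to0$ with $\eta/(db)\to\infty$. Let $\mathcal P$ consist of all $\beta$ and all laws of $(Z_1,\dots,Z_p,C)$ with $C\sim G$ that satisfy C4–C6.

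**C4.** $\max_j\|Z_j\|_{\rm sg}\le B_0$ and $\|U\|_{\rm sg}^2\le\eta b$.

**C5.** $\|E(U-\beta_jZ_j\mid Z_j,C)\|_2\le\eta b$ for every $j$.

**C6.** $|\mathcal M|\le d$, and every $j\in\mathcal M$ satisfies $|\beta_j|\ge b$ and $\|E(Z_jZ_j^\top\mid C)-I_r\|_2\le\eta$.

Condition C2 holds with bounded $M$ whenever $\log f$ has bounded first and second derivatives, and for the univariate Weibull model. For $\gamma>0$ it also covers multivariate normal errors. The sparsity requirement in C3 is equivalent to $d\log p=o(\sqrt n)$.

Conditions C4–C6 describe weak effects of approximately standardized covariates, each only weakly associated with censoring and with the other covariates. The irrelevant covariates may depend strongly on one another and on the censoring times. No covariate need be Gaussian.

**Theorem 1.** *Under C1–C3, if $\nu I(\gamma)<1$, then every sequence of designs with budget $n$ and every sequence of selectors satisfy*
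$$\inf_{P\in\mathcal P}P(\hat{\mathcal M}=\mathcal M)\to0.$$
*This holds even if $f,G,b,d$ are known.*

**Theorem 2.** *Under C1–C3, if $\nu I(\gamma)>1$, then for every sufficiently large fixed $m$, Algorithm 1 satisfies*
$$\inf_{P\in\mathcal P}P(\hat{\mathcal M}=\mathcal M)\to1.$$

Thus the threshold is exact, and sequential measurement cannot improve on one wave.

The proof of Theorem 2 uses $T=AU+\varepsilon$ and C4–C6, but not the identity $U=\sum_j\beta_jZ_j$. For correlated covariates with known precision matrix $\Theta$, it therefore applies whenever those conditions hold for the decorrelated variables $\Theta_{jj}^{-1/2}\sum_l\Theta_{jl}Z_l$ and the coefficients $\Theta_{jj}^{-1/2}\beta_j$.

## 4. Explicit optimal designs

### 4.1. Matching on potential follow-up

Let $\ell_0(c)=\ell(c,0)$ be the score of a control followed until $c$. Define
$$q(V)=E_0\{\ell_0(C)\mid V\}-\ell(V),\qquad q^*=\operatorname{ess\,sup}|q|.$$
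This compares a cluster's score with the score it would have had without any event. It is zero for controls.

The contrast (4) makes sense for any set $Q$ of case outcomes with positive probability. Sampling in proportion to $|\psi_Q|$ takes one control per case on average. The controls' follow-up then has the law of $C$ given $V\in Q$, which is the follow-up the cases would have had. We call this *one-to-one matching on potential follow-up*.

**Theorem 3.** *Assume C1 and C2.*

*(1) For $\gamma=0$, one-to-one matching achieves information arbitrarily close to $q^{*2}/4$, and $q^{*2}/4\le I(0)\le q^{*2}$. If $r=1$ and $q\ge0$, then $I(0)=q^{*2}/4$.*

*(2) Let $\gamma>0$, $r=1$, $q\ge0$ and $E_0q>0$. There are $J>0$ and a function $\pi_1(V)$ such that*
$$1(q>2J)\le\pi_1\le1(q\ge2J),\qquad E_0(\pi_1q)=\gamma J.$$
*Put*
$$\pi_0(c)=\frac{E_0\{\pi_1(q-J)\mid C=c\}}{J\,S(c)}.$$
*If $\pi_0\le1$, it is optimal to sample cases with probability $\pi_1(V)$ and controls with probability $\pi_0(Y)$, and*
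$$I(\gamma)=\gamma^{-1}E_0(\pi_1q^2)-J^2.$$

*(3) Let $K=A=1$ and $\gamma=0$, with no sign condition on $q$. Put $\bar G(t)=\Pr(C\ge t)$. Let $\kappa(t)=\bar G(t)q(t,1)$ for $t\le\tau$ and $\kappa(t)=0$ for $t>\tau$. Then*
$$I(0)=\sup_{s<t,\ s\le\tau}\Big\{\frac{\kappa(s)-\kappa(t)}{2\bar G(s)}\Big\}^2.$$

Part (2) says to take all cases whose score exceeds a cutoff, and to give each an average of $q/J-1$ controls matched on potential follow-up. Part (1) shows that, in a very large cohort, matching is within a factor of four of optimal for every dependence structure allowed by C2.

As a check, suppose that $q=1$ for all cases and that the budget allows $k\ge1$ controls per case. Then $\gamma I(\gamma)=P_0(\Delta\ne0)\,k/(k+1)$, which recovers the efficiency factor of Ury (1975).

### 4.2. Univariate failure times

For $K=A=1$, with error hazard $\lambda$,
$$q(t,1)=\lambda'(t)/\lambda(t)+E\{\lambda(C)-\lambda(t)\mid C\ge t\}.$$
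This is nonnegative when $\lambda$ is nondecreasing, as in the Weibull, log-logistic and log-normal models. Also
$$E_0(\pi_1q\mid C=c)\le E_0(\pi_1q)/\bar G(\tau),$$
so $\pi_0\le\gamma/P_0(Y=\tau)$. Theorem 3(2) therefore solves the design problem for these models whenever the sampling fraction is at most the fraction who complete follow-up.

The optimal controls are spread over the follow-up period. Keeping only the longest-followed controls can lose all first-order information.

**Corollary 1.** *Assume C1–C3, with $K=A=1$ and Weibull hazard $\lambda(t)=e^t$. Suppose that $e^C$ has a density bounded away from zero on $(0,e^\tau)$. Fix $t_1<t_2\le\tau$. For designs that sample only cases with $Y\le t_1$ and controls with $Y\ge t_2$, the conclusion of Theorem 1 holds for every $\nu<\infty$.*

### 4.3. Clustered failure times

Consider cluster-level covariates and the gamma frailty model $S(t)=\{1+H(t)\}^{-\alpha}$, where $H(t)=\sum_ke^{t_k}$. With $\Delta_+=\sum_k\Delta_k$, differentiation gives
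$$q(V)=\frac{\alpha+\Delta_+}{1+H(Y)}-E_0\Big\{\frac{\alpha}{1+H(C)}\,\Big|\,V\Big\}\ge0.$$
Hence Theorem 3 applies for every $K$. Moreover $|q-\Delta_+|\le(\alpha+K)H(\tau)$, so the score is nearly the event count when events are rare. This supports the strata of Chen et al. (2025) in this model. The allocation in Theorem 3(2), however, exhausts the highest strata first instead of using graded sampling fractions.

## 5. Within-cluster dependence under heavy censoring

Chen et al. (2025) found no variance reduction from an exchangeable working correlation at 90% censoring. The next result identifies when the information itself is lost. Let $I^{\rm ind}$ denote (1) for independent errors with the same margins. At a given sampling fraction, the required sample sizes are in the ratio $I/I^{\rm ind}$.

**Theorem 4.** *Let $K=2$, $A=I_2$ and $C\equiv(\tau,\tau)$ for a scalar $\tau$. Suppose that $\log f$ has bounded first and second derivatives. Suppose that both errors have distribution function $F$, with $F''/F'\to1$ at $-\infty$, and that the tail dependence coefficient*
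$$\chi=\lim_{t\to-\infty}\Pr(\varepsilon_1\le t,\varepsilon_2\le t)/F(t)$$
*exists. If $\tau\to-\infty$ and $\gamma/F(\tau)\to\infty$, then for a finite constant $c$ depending on $f$,*
$$1+\chi/4\le\liminf\frac{I(\gamma)}{I^{\rm ind}(\gamma)}\le\limsup\frac{I(\gamma)}{I^{\rm ind}(\gamma)}\le1+c\chi.$$
*In particular, the gain vanishes if and only if $\chi=0$.*

The Clayton copula with parameter $\theta>0$, applied to the distribution functions, has $\chi=2^{-1/\theta}>0$. Its benefit therefore survives heavy censoring.

Selective sampling from a very large cohort amplifies this benefit. Take logistic margins and $A=I_2$. A pair with two events has
$$\ell_k=\{1+\theta-(1+2\theta)w_k\}(1-F_k)-1+2F_k,\qquad w_k=\frac{F_k^{-\theta}}{F_1^{-\theta}+F_2^{-\theta}-1},$$
where $F_k=F(Y_k)$. As both times tend to $-\infty$, the score has limit points $(-1-\theta,\theta)$ and $(\theta,-1-\theta)$, while $E_0\{g(C)\mid V\}\to E_0g(C)$. Thus $I(0)\ge(1+2\theta)^2/2$ for every $G$ satisfying C1.

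Under independence, each $\ell_k$ lies in $[-1,F(\tau)]$, so $I^{\rm ind}(0)\le\{1+F(\tau)\}^2/2$. For Kendall's tau $0.6$, that is $\theta=3$, and $F(\tau)=0.1$, dependence reduces the required sample more than fortyfold in the limit $n/N\to0$.

## 6. Discussion

We have found the exact measurement cost of variable selection in the weak-effect regime, together with designs that attain it. The design is computed from the cohort's outcomes alone. Protection against covariate-dependent censoring enters through the single constraint $E_0(\psi\mid C)=0$, which leads to matching on potential follow-up.

The results do not cover strong effects, or relevant covariates that strongly affect censoring. They are asymptotic, and we give no finite-sample rule for $m$. Values at $\gamma=0$ may rely on rare outcomes, so $I(n/N)$ is the appropriate quantity for planning. Designs that measure only some members of a cluster remain to be studied.

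## Appendix

Below, $c$ denotes positive constants that may change from line to line and may depend on the fixed $m$. All order statements are uniform over $\mathcal P$ and $j$. Lemmas 1 and 2 assume C1–C6, and Lemma 3 assumes C1 and C2.

**Lemma 1.** *Let $\phi$, $\psi$ and $\Omega$ be scalar, vector and matrix functions of $V$, each bounded by one. Then:*

*(a) $|E\phi-E_0\phi|\le c\eta b$;*

*(b) $|E\psi^\top Z_j-\beta_jE_0\psi^\top\ell|\le c\{\eta b+\eta|\beta_j|+\operatorname{ess\,sup}|E_0(\psi\mid C)|\}$;*

*(c) $EZ_j^\top\Omega Z_j=E_0\operatorname{tr}\Omega+o(1)$ for $j\in\mathcal M$.*

**Lemma 2.** *For each stratum, $\sup|\hat\psi_Q-\psi_Q|=o_p(b)$ and $\hat s_Q=E_0(\psi_Q\ell)+o_p(1)$.*

**Lemma 3.** *The supremum of (2) over admissible pairs is $I(\gamma)$. Put*
$$B(\psi)=E_0\min(|\psi|,1/\gamma),\qquad\sigma^2(\psi)=E_0\max(|\psi|,\gamma|\psi|^2).$$
*If $0<I'<I(\gamma)$, then for all large $m$ there is $\psi=\sum_Q\varphi_Q\psi_Q$, with $|\varphi_Q|\le m$, such that*
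$$B(\psi)<1-1/m,\qquad E_0\psi^\top\ell>[I'\{\sigma^2(\psi)+1/m\}]^{1/2}.$$

**Proof of Lemma 1.** Taylor's theorem gives
$$|R(v,x)-1-x^\top\nabla R(v,0)|\le M(v)|x|^2e^{c_0|x|^2}. \tag{5}$$
Take $x$ of length $M(v)^{-1/2}$, opposite to the gradient. Since $R\ge0$, we get $|\nabla R(v,0)|\le cM(v)^{1/2}$. In particular, $\ell\in L^4(P_0)$.

Given the covariates and $C$, the likelihood ratio of $V$ relative to $P_0(\cdot\mid C)$ is $R(V,AU)$. Hence
$$E(\psi\mid Z_1,\dots,Z_p,C)=E_0(\psi\mid C)+\Gamma(C)U+\mathrm{Rem}, \tag{6}$$
where $\Gamma(C)=E_0(\psi\ell^\top\mid C)$ is bounded in $L^4$ and
$$|\mathrm{Rem}|\le cE_0(M\mid C)|U|^2e^{c|U|^2}.$$
By Hölder's inequality and C4, $E\{(1+|Z_j|^2)|\mathrm{Rem}|\}\le c\eta b$. The same expansion holds for $\phi$ and for the entries of $\Omega$.

Condition C5 for an index outside $\mathcal M$ gives $\|E(U\mid C)\|_2\le\eta b$. Taking expectations in (6) proves (a).

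For (b), multiply (6) by $Z_j^\top$. By C5 and Hölder's inequality, replacing $U$ by $\beta_jZ_j$ costs $O(\eta b)$. For $j\in\mathcal M$, C6 gives $EZ_j^\top\Gamma(C)Z_j=E_0\psi^\top\ell+O(\eta)$. This proves (b).

In (c), the linear term and the remainder contribute $O(\|U\|_{\rm sg})=o(1)$, and C6 applies to the leading term. ∎

**Proof of Lemma 2.** The events in (3) form Vapnik–Chervonenkis classes. Their empirical probabilities therefore have uniform error $O_p(N_0^{-1/2})$ under any law (van der Vaart and Wellner, 1996, Theorem 2.14.1). By Lemma 1(a) and C3, their distance from the $P_0$-probabilities is $O_p(N_0^{-1/2}+\eta b)=o_p(b)$.

With $P_0$ in place of $\hat P$, the censoring factors in (3) cancel. The $k$th integral becomes $-\log\Pr(\varepsilon_k>t_k\mid\varepsilon_l>t_l\ \forall l<k)$, so the formula returns $S(t)$. The denominators are monotone in $u$ and at least $P_0(Y=\tau)>0$. Integration by parts now gives $\sup_{t\le\tau}|\hat S-S|=o_p(b)$. Since $S(\tau)>0$, the same rate holds for $\hat o_Q$, uniformly in $c\le\tau$ and $x\ge0$. This proves the first claim.

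Because $h\asymp b$, replacing $(\hat P,\hat o_Q)$ by $(P_0,o_Q)$ changes $\hat s_Q$ by $o_p(1)$. Conditioning on $C$ shows that
$$E_0[1(\Delta=0)\{o_Q(Y,x)-o_Q(Y,0)\}]=E_0\Big[\psi_Q(V)\{R(V,x)-1\}\frac{S(C)}{S(C-x)}\Big].$$
For $x=he_k$, the last ratio is at most one and tends to one. Divide by $h$ and apply (5) and dominated convergence. ∎

**Proof of Lemma 3.** For an admissible pair,
$$(E_0\psi^\top\ell)^2=(E_0\psi^\top D_g)^2\le E_0(|\psi|^2/a)\,E_0(a|D_g|^2).$$
The last factor is at most the expression minimized in (1). So (2) is at most $I(\gamma)$. For the converse we may assume $I(\gamma)>0$.

*Positive $\gamma$.* The set $\mathcal A=\{a:0\le a\le1/\gamma,\ E_0a\le1\}$ is convex and weakly compact in $L^2$. By the Neyman–Pearson lemma, the inner infimum in (1) equals $\max_{a\in\mathcal A}E_0(a|D_g|^2)$. This expectation is linear and weakly continuous in $a$, and convex and continuous in $g$. Under these conditions the minimax theorem of Sion (1958) allows the two optimizations to be exchanged. Thus some $a^*\in\mathcal A$ satisfies $\inf_gE_0(a^*|D_g|^2)=I(\gamma)$.

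In $L^2(a^*dP_0)$, project $\ell$ onto the closure of the functions $E_0\{g(C)\mid V\}$, and call the residual $D^*$. Put $\psi^*=a^*D^*$. Orthogonality gives
$$E_0(\psi^*\mid C)=0,\qquad E_0\psi^{*\top}\ell=E_0(|\psi^*|^2/a^*)=I(\gamma).$$
So the supremum is attained.

*The case $\gamma=0$.* Pairs admissible for a positive fraction are admissible for zero. It suffices to show that $I_+=\lim_{\gamma\downarrow0}I(\gamma)$, which is at most $I(0)$, equals $I(0)$.

Near-minimizers $g_k$ of (1) at $\gamma=1/k$ satisfy $E_0(|D_{g_k}|^2-I_+)_+\to0$. On controls, $D_g=\ell_0(C)-g(C)$, and $P_0(\Delta=0\mid C)\ge S(\tau)$. Hence $g_k$ is bounded in $L^2(G)$ and has a weak limit point $g$. The functional $g\mapsto E_0(|D_g|^2-I_+)_+$ is convex and continuous, hence weakly lower semicontinuous. Therefore $|D_g|^2\le I_+$ almost surely. Since $\ell$ is bounded, so is $g$, and $I(0)\le I_+$.

*Approximation.* Take an admissible $(a^*,\psi^*)$ with information above $I'$ and $E_0\psi^{*\top}\ell>0$. For $u>0$, the function $a_u=\min(u|\psi^*|,1/\gamma)$ minimizes $|\psi^*|^2/a+a/u^2$ pointwise over $0\le a\le1/\gamma$. Therefore
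$$E_0(|\psi^*|^2/a_u)\le E_0(|\psi^*|^2/a^*)+(1-E_0a_u)/u^2.$$
The last term tends to zero as $u$ increases to $\sup\{u:E_0a_u<1\}$, whether this is finite or infinite. For a suitable $u$, the function $\psi=u\psi^*$ thus satisfies
$$B(\psi)<1,\qquad E_0\psi^\top\ell>\{I'\sigma^2(\psi)\}^{1/2}.$$
These strict inequalities persist under small $L^2$ perturbations.

For $\phi$ supported on cases, the map $\phi\mapsto\phi-1(\Delta=0)E_0(\phi\mid C)/S(C)$ is bounded in $L^2$. It sends $\psi1(\Delta\ne0)$ to $\psi$ and $1(V\in Q)$ to $\psi_Q$. Step functions on the nested strata are dense among such $\phi$. So some finite combination of the $\psi_Q$ satisfies both inequalities. This combination works for all large $m$. ∎

**Proof of Theorem 1.** Choose $I'>I(\gamma)$ with $\nu I'<1$. Choose a bounded $g$, and $t$ if $\gamma>0$, for which the expression in (1) is below $I'$. Write $D=D_g$ and $\rho=b\sqrt d$. By C3, $n\rho^4\to0$.

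*Step 1: a prior on $\mathcal P$.* Draw $\mathcal M$ uniformly among sets of size $d$, and put $\beta_j=b1(j\in\mathcal M)$. Given $C\sim G$, let the $Z_j$ be independent $N(-\beta_jg(C),I_r)$. Then $\|U\|_{\rm sg}^2$ and the norm in C5 are $O(db^2)=o(\eta b)$, and the norm in C6 is $O(b^2)$. So these laws eventually belong to $\mathcal P$.

Let $\bar Z=d^{-1/2}\sum_{j\in\mathcal M}Z_j$. The covariate components orthogonal to $\bar Z$ are standard normal and independent of $(V,\bar Z)$. Relative to $P_0\otimes N(0,I_r)$, the pair $(V,\bar Z)$ has density
$$H(v,z)=R(v,\rho Az)\,E_0\big[e^{-\rho z^\top g(C)-\rho^2|g(C)|^2/2}\mid V=v\big].$$
In particular, the cohort outcomes are independent of $\mathcal M$.

*Step 2: Gaussian approximation.* By (5), for small $\rho$,
$$|H(v,z)-1-\rho z^\top D(v)|\le c\rho^2M(v)e^{|z|^2/8}. \tag{7}$$
Integrating over $z$, the density $H_1$ of $V$ satisfies $|H_1-1|\le c\rho^2M$.

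Let $H^*(v,z)=\exp\{\rho z^\top D(v)-\rho^2|D(v)|^2/2\}$. Suppose that $\rho^2M(v)$ is below a small constant. Since $|D|^2\le cM$, the bound (7) then holds for $H^*$ too. Also $H_1\ge1/2$ and $|\log H^*|\le|z|+1/2$. Consequently
$$\int\frac{(H/H_1-H^*)^2}{H^*}\,dN(0,I_r)\le c\rho^4M(v)^2. \tag{8}$$
This chi-square distance bounds the Kullback–Leibler divergence of the true law of all covariates given $V=v$ from the law
$$Z_j\sim N(\beta_jD(v),I_r),\quad\text{independently over }j. \tag{9}$$

There is a sequence $\epsilon_n\to0$ such that, with probability tending to one, every set $\mathcal I$ of at most $n$ clusters satisfies
$$\sum_{i\in\mathcal I}|D(V_i)|^2\le nI',\qquad\rho^4\sum_{i\in\mathcal I}M(V_i)^2\le\epsilon_n. \tag{10}$$
For $\gamma=0$ this follows from boundedness. For $\gamma>0$ we have $N E_0(H_1-1)^2\to0$, so the joint law of the outcomes is within $o(1)$ of $P_0^N$ in total variation. The first sum is at most $nt+\sum_{i\le N}(|D(V_i)|^2-t)_+$, and the second expression is at most $\rho^4\sum_{i\le N}M(V_i)^2$. The law of large numbers gives (10).

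Condition on outcomes satisfying (10). Then (8) applies to every cluster. By the chain rule, replacing the measured covariates by draws from (9) changes the law of the whole sequential record by divergence at most $c\epsilon_n$. By Pinsker's inequality, it suffices to work under (9).

*Step 3: removing adaptivity.* Let $\mathbb B_1,\dots,\mathbb B_p$ be independent Brownian motions with drifts $\beta_j$, run on a common clock. When the design requests cluster $i$, advance the clock by $|D_i|^2$, where $D_i=D(V_i)$. For each $j$, report $D_i/|D_i|^2$ times the increment of $\mathbb B_j$, plus independent standard normal noise orthogonal to $D_i$. If $D_i=0$, report pure noise.

By the strong Markov property this reproduces (9). By (10), the clock never passes $nI'$. Hence no design does better than observing all the paths on $[0,nI']$.

The endpoints of these paths are sufficient, and the Bayes selector takes the $d$ largest. With independent standard normal variables $\mathcal N_j$, it succeeds with probability
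$$\Pr\Big(b\sqrt{nI'}>\max_{j>d}\mathcal N_j-\min_{j\le d}\mathcal N_j\Big).$$
The right side of the inequality is $\sqrt{2\log p}+\sqrt{2\log d}+O_p(1)$. Since $\nu I'<1$, the probability tends to zero. The infimum over $\mathcal P$ is at most the prior average. ∎

**Proof of Theorem 2.** Choose $I'<I(\gamma)$ with $\nu I'>1$, and take $m$ as in Lemma 3. The criterion and constraint in Step 1 of the algorithm are Lipschitz on a fixed compact set of coefficients. By Lemmas 1(a) and 2 and the law of large numbers, they converge uniformly to their population versions.

With probability tending to one, therefore, $|\hat\psi|\le c$ and
$$B(\hat\psi)\le1-\frac1{2m},\qquad\mu:=E_0\hat\psi^\top\ell\ge\sqrt{I'}\,\omega,\qquad\operatorname{ess\,sup}|E_0(\hat\psi\mid C)|=o(b),$$
where $\omega^2=\sigma^2(\hat\psi)+1/m$. Condition on reserved data with these properties.

The number of clusters drawn is binomial with mean at most $n\{1-1/(2m)+o(1)\}$. It exceeds $n$ with vanishing probability, so we may ignore the cap.

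Let $\sigma_j^2=EW_{ij}^2/\gamma_N$, which is bounded. Since $N_0=o(N)$, Lemma 1 gives
$$\sum_iEW_{ij}=n[\beta_j\{\mu+o(1)\}+o(b)],\qquad\sigma_j^2=\sigma^2(\hat\psi)+o(1)\quad(j\in\mathcal M), \tag{11}$$
where the first relation holds for every $j$.

We have $\pi_i\le c\gamma_N$ and $|W_{ij}|\le c\xi_i|Z_{ij}|$. Taylor expansion and C4 then give, for small $|u|$,
$$\log Ee^{u(W_{ij}-EW_{ij})}\le\gamma_N(u^2\sigma_j^2/2+c|u|^3),\qquad\log Ee^{u(W_{ij}^2-EW_{ij}^2)}\le c\gamma_Nu^2.$$
Condition C3 implies $\log p=o(n)$. The second inequality and a union bound yield
$$\max_j\Big|n^{-1}\sum_iW_{ij}^2-\sigma_j^2\Big|=o_p(1). \tag{12}$$
The first yields, for $0\le x=O(\sqrt{\log p})$ and large $p$,
$$\Pr\Big[\Big|\sum_i(W_{ij}-EW_{ij})\Big|>x\sqrt{n\{\sigma_j^2+1/(4m)\}}\Big]\le2e^{-x^2/2}. \tag{13}$$

For $j\notin\mathcal M$, the mean in (11) is $o(\sqrt{n\log p})$. By (12), the threshold for $|\sum_iW_{ij}|$ is $[2n\log p\,\{\sigma_j^2+1/m+o_p(1)\}]^{1/2}$. Outside one event of vanishing probability, a false selection thus requires the event in (13) with $x^2=2(1+c)\log p$. These events have total probability at most $2p^{-c}$.

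For $j\in\mathcal M$, the threshold is $\omega\sqrt{2n\log p}\,\{1+o_p(1)\}$. The absolute mean is at least
$$\omega\sqrt n\,\{\sqrt{\nu I'}+o(1)\}\big(\sqrt{2\log p}+\sqrt{2\log d}\big).$$
Since $\nu I'>1$, an omission requires the event in (13) with $x=\sqrt{2\log d}+c\sqrt{2\log p}$. These events have total probability at most $2p^{-c^2}$. ∎

**Proof of Theorem 3.** Write $g=\ell_0-\zeta$. Then
$$D_g=E_0\{\zeta(C)\mid V\}-q,$$
which equals $\zeta(C)$ on controls.

(1) Taking $\zeta=0$ gives $I(0)\le q^{*2}$. If $r=1$ and $q\ge0$, taking $\zeta=q^*/2$ gives $I(0)\le q^{*2}/4$.

For a unit vector $u$, put $\psi=-u\psi_Q/\{2P_0(Q)\}$ and $a=|\psi|$. This pair is admissible, with $E_0a=1$. Since $E_0(\psi_Q\ell)=-E_0\{q1(V\in Q)\}$, its information is $\{u^\top E_0(q\mid V\in Q)\}^2/4$. This approaches $q^{*2}/4$ for suitable $u$ and $Q$. Lemma 3 gives the lower bound on $I(0)$.

(2) The function $J\mapsto E_0\{q1(q>2J)\}$ is nonincreasing and positive near zero, with left limits $E_0\{q1(q\ge2J)\}$. It therefore crosses $\gamma J$ at some $J>0$. Randomizing on $\{q=2J\}$ gives $\pi_1$.

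By continuity, (1) is unchanged if $g$ ranges over $L^2(G)$. Take $\zeta=J$ and $t=J^2$. Then $D_g=J-q$. Since $q\ge0$, we have $(D_g^2-J^2)_+=\pi_1q(q-2J)$. Hence
$$I(\gamma)\le\gamma^{-1}E_0(\pi_1q^2)-J^2.$$

Let $\pi$ be the stated sampling rule. Its definition gives
$$E_0\pi=E_0\pi_1+E_0\{\pi_1(q-J)\}/J=\gamma,\qquad E_0(\pi D_g\mid C)=0.$$
Thus $a=\pi/\gamma$ and $\psi=aD_g$ are admissible. Their information is
$$E_0(aD_g^2)=\gamma^{-1}E_0\{\pi_1q(q-J)\}=\gamma^{-1}E_0(\pi_1q^2)-J^2,$$
which matches the upper bound.

(3) Put $y(t)=\int_{[t,\infty)}\zeta\,dG$. For a failure at $t$, $D_g=\{y(t)-\kappa(t)\}/\bar G(t)$. By positivity of $f$ and left continuity, $|D_g|\le J$ almost surely if and only if
$$|\zeta|\le J\quad G\text{-almost everywhere},\qquad|y(t)-\kappa(t)|\le J\bar G(t)\quad\text{for all }t. \tag{14}$$
For $s<t$, these conditions imply
$$|\kappa(s)-\kappa(t)|\le J\bar G(s)+J\bar G(t)+J\{\bar G(s)-\bar G(t)\}=2J\bar G(s).$$

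Conversely, assume this inequality for all $s<t$. As in McShane (1934), define
$$\Phi(x)=\inf_t\{\kappa(t)+J\bar G(t)+J|x-\bar G(t)|\}.$$
This function is $J$-Lipschitz. Taking $t=s$ gives $\Phi(\bar G(s))\le\kappa(s)+J\bar G(s)$. The assumed inequality gives $\Phi(\bar G(s))\ge\kappa(s)-J\bar G(s)$. In particular, $\Phi(0)=0$.

The increments of $y=\Phi\circ\bar G$ are dominated by $J$ times those of $\bar G$. The Radon–Nikodym theorem therefore supplies a $\zeta$ satisfying (14). Minimizing $J$ proves the formula. ∎

**Proof of Corollary 1.** Here $\kappa(t)=\bar G(t)+\int_t^\tau\bar G(u)e^u\,du$ for $t\le\tau$. Below $\tau$, the density $G'$ of $C$ is at least $ce^t$. Define the bounded function
$$\zeta(t)=\begin{cases}1+\bar G(t)e^t/G'(t),&t\le t_1,\\ \kappa(t_1)/\Pr(t_1<C<t_2),&t_1<t<t_2,\\ 0,&t\ge t_2.\end{cases}$$
Then $y=\kappa$ on $(-\infty,t_1]$. So $D_g=0$ for every subject the design can sample. Steps 1 and 2 of the proof of Theorem 1 apply to this $g$, using only the second bound in (10). Under (9), the data do not depend on $\mathcal M$. The average success probability is thus at most $\binom pd^{-1}+o(1)$. ∎

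**Proof of Theorem 4.** Write $F_\tau=F(\tau)$ and $P_\tau=\Pr(\varepsilon_1\le\tau,\varepsilon_2\le\tau)$. The score is uniformly bounded, has mean zero and takes a single value on controls. That value is therefore $O(F_\tau)$.

Taking $g=t=0$ in (1) gives $\gamma I(\gamma)\le E_0|\ell|^2$. For a lower bound, take $\psi=\ell$ in (2), sample every case, and sample controls with probability $\gamma-2F_\tau$. For this rule $\pi$,
$$E_0(|\ell|^2/\pi)=E_0|\ell|^2+O(F_\tau^2/\gamma).$$
Hence $\gamma I(\gamma)=E_0|\ell|^2+o(F_\tau)$.

Let $V_{(k)}=(Y_k,\Delta_k)$. Let $m_k=E_0(\ell_k\mid V_{(k)})$ be the marginal score, and put $r_k=\ell_k-m_k$. Uniformly, $m_k=-1+o(1)$ when $\Delta_k=1$, and $m_k=O(F_\tau)$ otherwise. Under independence, $r_k=0$. It follows that
$$\frac{I(\gamma)}{I^{\rm ind}(\gamma)}=1+\frac{E_0(r_1^2+r_2^2)}{2F_\tau}+o(1). \tag{15}$$

Given $V_{(1)}$, the bounded variable $r_1$ has mean zero and takes a single value on $\{\Delta_2=0\}$. Thus
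$$E_0(|r_1|\mid V_{(1)})\le2E_0(|r_1|\Delta_2\mid V_{(1)}),$$
and so $E_0(r_1^2\Delta_1)\le cP_\tau$. Shifting $T_1$ does not change the law of $V_{(2)}$, so $E_0(\ell_1\mid V_{(2)})=0$. The same argument gives $E_0(\ell_1^2\Delta_2)\le cP_\tau$. Together with the bounds on $m_1$ and on the control score, this yields $E_0r_1^2\le cP_\tau+O(F_\tau^2)$. The same holds for $r_2$, and (15) gives the upper bound.

If $\chi=0$, the lower bound follows from (15). If $\chi>0$, then $P_{\tau+u}/P_\tau\to e^u$ for each fixed $u$. The assumptions on $f$ make the second derivative of $\log P_\tau$ bounded, so $P_\tau'/P_\tau\to1$. Differentiating under a common shift gives $E_0\{(\ell_1+\ell_2)\Delta_1\Delta_2\}=-P_\tau'$. Therefore
$$E_0\{(r_1+r_2)\Delta_1\Delta_2\}=-P_\tau'+\{2+o(1)\}P_\tau=\{1+o(1)\}P_\tau.$$
By the Cauchy–Schwarz inequality, $E_0(r_1^2+r_2^2)\ge\{1+o(1)\}P_\tau/2$. Substitution in (15) completes the proof. ∎
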